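\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\mB{\mathcal{B}}
\def\mN{\mathcal{N}}
\def\hbeta{\hat{\beta}}
\def\Id{\mathrm{Id}}
\def\Var{\mathrm{Var}}
\def\dist{\mathrm{dist}}

\title{The Price Of Merging Levels In Sparse Prediction\\
With High-dimensional Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Methods that merge levels of categorical predictors return small models, but in experiments they can predict slightly worse than methods that do not merge. We ask whether this loss can be avoided when a merged model is exactly true, and how many clusters one has to report to avoid it. Suppose that every active factor has many levels but only $K$ distinct effects, and that an estimator may use $d$ clusters per factor. For balanced, almost orthogonal designs, including those with far more parameters than observations, we find the limiting minimax prediction error and attain it by a polynomial-time algorithm based on the Group Lasso. For large $K$, every estimator with $d=K$ is in the worst case at least $33\%$ worse than least squares on the active factors without any merging. We compute the second-order term of the error in the whole range $d\gg K$ and prove that the loss vanishes at $d\sim\frac{\pi}{4}K^2/\log K$. Procedures that end with a least squares refit on the same data, such as GLAMER, need $d\geq\exp(cK^2)$.
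\end{abstract}

\section{Introduction}

A categorical predictor (factor) with $L$ levels adds $L-1$ parameters to a linear model. Partition selection reduces this number by merging levels into clusters with a common effect. A method of this kind is judged by two quantities: its prediction error (PE) and the dimension of the model that it returns (MD). This paper is about the best possible trade-off between them.

Levels can be merged by penalizing differences of coefficients, as in CAS-ANOVA \citep{bondell,gertheiss} and SCOPE \citep{stokell}, or by agglomerative clustering, as in DMR \citep{maj}. \citet{glamer} proposed GLAMER, which computes the Group Lasso \citep{yuan}, sorts the coefficients of each factor, merges close neighbours and refits the resulting model. PDMR \citep{pdmr} is a related procedure. Most of the theory for these methods concerns the choice of the partition when distinct effects are well separated. Recently \citet{behdin} penalized the number of clusters directly and bounded the prediction error without a separation condition, up to unspecified constants and a logarithmic factor.

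In the experiments of \citet{glamer}, all three merging methods had a slightly larger PE than the Lasso, the Group Lasso and the Group MCP. One may suspect the reason to be that real effects have no exact ties. So suppose that they do, and that each active factor has at most $K$ distinct effects. \emph{How many clusters must an estimator report in order to predict, in the worst case, as well as least squares without merging?} The natural guess is $K$. Bounds on rates cannot test this guess, because both errors turn out to have the same order. Exact constants, and even second-order terms, are needed.

The closest results come from the problem of normal means. Compound decision theory \citep{robbins,jiang} reduces it to a scalar Bayes problem, but puts no limit on the number of values of an estimate. \citet{bickel} obtained the second-order minimax risk for a bounded mean by minimizing Fisher information. \citet{ma} determined, up to constant factors, how many components a Gaussian mixture needs to approximate a given one, and \citet{barletta} studied the Fisher information of a mixture in terms of the size of its support. These last two papers restrict the number of values of the \emph{signal}. Quantization of a noisy source \citep{wolf,panter} restricts the number of values of the \emph{estimate}, for a known prior. Our question imposes both restrictions, and the prior is chosen by an adversary. We have not found it in the literature.

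We obtain the following results. Here $d$ is the number of reported clusters per factor, and errors are divided by the error of unmerged least squares on the active factors.

1. As the number of levels grows, the minimax error converges to the value $\rho(K,d)$ of a scalar problem. It is attained by a modification of GLAMER that sorts and merges on independent copies of the data. The number of factors may be almost exponential in $L$ (Proposition~\ref{p_limit}).

2. We find the second-order term of $\rho(K,d)$ whenever $K$ and $d/K$ are large (Propositions~\ref{p_upper} and~\ref{p_lower}). In particular, the smallest $d$ with $\rho(K,d)\leq1$ is (Proposition~\ref{p_even})
$$
d^*(K)=(1+o(1))\,\frac{\pi K^2}{4\log K}.
$$

3. Reporting the true number of clusters is costly: $1.33<\rho(K,K)<1.41$ for all large $K$ (Proposition~\ref{p_true}).

4. If the last step is a least squares refit on the same data, then at least $e^{K^2/80}/8$ clusters are needed to break even, however the partition is selected (Proposition~\ref{p_refit}).

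Section~\ref{s_model} contains the model and the algorithm. Section~\ref{s_main} proves the first two results and Section~\ref{s_practice} the other two.

\section{Models and the algorithm}\label{s_model}

We observe $y\in\R^n$ and $r$ factors. Each factor has $L$ levels and each level occurs $m=n/L$ times. Let $X_k$ be the $n\times L$ matrix of level indicators of the $k$-th factor, divided by $\sqrt m$, so that $X_k^TX_k=\Id$. We assume that
\begin{equation}\label{model}
y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad X\beta=\sum_{k=1}^rX_k\beta_k,\qquad \varepsilon\sim\mN(0,\Id).
\end{equation}
Thus the noise level is known and has been scaled to one. Throughout, the blocks $\beta_k\in\R^L$ and their estimates have coordinates summing to zero. This restricts neither the fitted values nor the partitions, and it gives $X\beta\perp\mathbf 1$.

Let $\mB(s,K)$ be the set of all $\beta$ with at most $s$ nonzero blocks, each having at most $K$ distinct coordinates. No bound on the effects and no separation is assumed. An estimator with values in $\mB(s,d)$ has MD at most $1+s(d-1)$. We define
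$$
PE=\frac{1}{sL}\,\E\|(\hbeta_0-\beta_0)\mathbf 1+X(\hbeta-\beta)\|^2,\qquad
R_L(K,d)=\inf_{\hbeta\in\mB(s,d)}\ \sup_{\beta_0,\ \beta\in\mB(s,K)}PE ,
$$
where randomized estimators are allowed. Least squares on $s$ active factors without merging has $PE=(1+s(L-1))/(sL)\to1$, so the benchmark is $1$.

Let $\Pi$ be the centring projection in $\R^L$. The matrices $X_k^TX_l$ are doubly stochastic, so they commute with $\Pi$. The largest canonical correlation of two factors is $\mu=\max_{k\neq l}\|\Pi X_k^TX_l\|_{op}$, with $\mu=0$ if $r=1$. We let $L\to\infty$, allow $m$ and $s\leq r$ to depend on $L$, and assume that
\begin{equation}\label{ass}
\log r=o(L),\qquad s\mu\to0 .
\end{equation}
If $v$ has at most $2s$ nonzero blocks, then
\begin{equation}\label{rip}
\big|\,\|Xv\|^2-\|v\|^2\big|\leq\mu\Big(\sum_k\|v_k\|\Big)^2\leq2s\mu\|v\|^2 .
\end{equation}

\noindent{\bf Examples.} A single factor always satisfies \eqref{ass}, and our results are new already in this case. For a high-dimensional example, let each factor be a concatenation of $m$ independent random permutations of its levels. Then $X_k^TX_l$ is an average of $m$ independent random permutation matrices, and the matrix Hoeffding inequality \citep{tropp} gives $\mu\leq C\sqrt{\log(rL)/m}$ with probability tending to one. So we may take $L=m=\sqrt n$, a fixed $s$ and any $r$ with $\log r=o(\sqrt n)$.

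\subsection{Notations}

We write $\phi$ for the standard normal density, $\bar\Phi$ for its upper tail and $|E|$ for the Lebesgue measure of a set $E$. The letters $c,C$ denote positive constants. A scalar function is applied to a vector coordinatewise.

Let $G$ be a distribution with finite support, let $\Theta\sim G$, and let $Y=\Theta+Z$ with an independent $Z\sim\mN(0,1)$. Denote by $f$ the density of $Y$, by $\psi=f'/f$ its score and by $I=\E\psi(Y)^2$ its Fisher information. For $\delta(y)=\E(\Theta|Y=y)$ we have the standard identities \citep{brown}
$$
\delta(y)=y+\psi(y),\qquad \delta'(y)=\Var(\Theta|Y=y),\qquad \E(\delta(Y)-\Theta)^2=1-I .
$$
Since $\psi(Y)=-\E(Z|Y)$, Jensen's inequality gives
\begin{equation}\label{subg}
\E\psi(Y)^4\leq3,\qquad \E\exp\{(\delta(Y)-\Theta)^2/16\}\leq\E e^{Z^2/4}=\sqrt2 .
\end{equation}
We shall also use $I\leq1$ and $\int|f'|\leq\sqrt I$.

The quantization error of a random variable $V$ is $Q_d(V)=\inf\E\,\dist(V,\mathcal C)^2$, where $\mathcal C\subset\R$ ranges over sets of at most $d$ points. Its square root is $1$-Lipschitz in $L^2$, and hence in the Wasserstein distance $W_2$. By the Pythagorean theorem, the Bayes risk among functions $g$ with at most $d$ values is
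\begin{equation}\label{bayes}
B(G,d)=\inf_g\E(g(Y)-\Theta)^2=1-I+Q_d(\delta(Y)),
\end{equation}
as in \citet{wolf}. It suffices to consider nondecreasing $g$, because $\delta$ is nondecreasing. Our main object is
$$
\rho(K,d)=\sup\{B(G,d):G\mbox{ has at most }K\mbox{ atoms}\}.
$$
It is nonincreasing in $d$. For $d<K$ it is infinite, since $B(G,d)\geq Q_d(\Theta)$. For $d\geq K$, rounding $Y$ to the nearest atom shows that it is at most $4$.

Finally, for $h>0$ Poisson summation gives
\begin{equation}\label{theta}
\vartheta_h(y):=h\sum_{i\in\Z}\phi(y-ih)=1+2\sum_{k\geq1}e^{-2\pi^2k^2/h^2}\cos(2\pi ky/h).
\end{equation}

\subsection{The algorithm}

Algorithm~\ref{alg} is called GLOM, for Group Lasso with Out-of-sample Merging. It follows the plan of GLAMER, and with our scaling of $X_k$ its penalty has the default weights of \citet{glamer}. The main change is that levels are sorted on one copy of the data, while cuts and effects are fitted on another.

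\begin{algorithm}[tb]
\caption{GLOM}\label{alg}
\textbf{Input}: $y,X,s,d$ and $t\in(0,1/3)$. Put $(w_1,w_2,w_3)=(t,1-2t,t)$ and $\lambda=4\sqrt{L/t}$.
\begin{algorithmic}
\STATE {\bfseries Step 0: Splitting}
\STATE \quad Draw independent $\zeta_i\sim\mN(0,\Id/w_i)$ and put $y^{(i)}=y+\zeta_i-\sum_jw_j\zeta_j$, $i=1,2,3$;
\STATE {\bfseries Step 1: Group Lasso}
\STATE \quad $\tilde\beta=\arg\min_\beta\{\frac12\|y^{(1)}-X\beta\|^2+\lambda\sum_k\|\beta_k\|\}$;
\STATE {\bfseries Step 2: Sorting}
\STATE \quad For each $k$ sort the levels by $U_k=X_k^T(y^{(2)}-\sum_{l\neq k}X_l\tilde\beta_l)$;
\STATE {\bfseries Step 3: Merging}
\STATE \quad For each $k$ put $V_k=\Pi X_k^T(y^{(3)}-\sum_{l\neq k}X_l\tilde\beta_l)$;
\STATE \quad Find the vector $g_k$ closest to $V_k$ among those that are piecewise constant
\STATE \quad with at most $d$ pieces in the order from Step 2;
\STATE {\bfseries Step 4: Selection}
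\STATE \quad Put $\hbeta_k=g_k$ for the $s$ largest values of $\|g_k\|$ and $\hbeta_k=0$ otherwise.
\end{algorithmic}
\textbf{Output}: $\hbeta$ and $\hbeta_0=\bar y$.
\end{algorithm}

A computation of covariances shows that $y^{(1)},y^{(2)},y^{(3)}$ are independent and follow \eqref{model} with noise variances $1/w_i$. This device is known \citep{rasines}. Regressing one replicate on others is used in empirical Bayes estimation \citep{ignatiadis}, and estimating the effects of cells on fresh data is used in trees \citep{athey}. Step 1 is a convex program. Step 3 takes $O(dL^2)$ operations per factor by dynamic programming \citep{bellman}. Its result $g_k$ is centred, because it is a projection of $V_k$ on a space containing $\mathbf 1$. The algorithm does not use $K$.

\section{Sufficient and necessary model dimension}\label{s_main}

We first reduce the regression problem to the scalar one. The Group Lasso leaves a small bias, which destroys exact ties, so we need to know that $B(G,d)$ is stable.

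\begin{lemma}\label{l_stable}
If $\Theta\sim G$ and $\tilde\Theta\sim\tilde G$ have finite supports and $\E(\Theta-\tilde\Theta)^2\leq w^2$, then
$$
\big|B(G,d)^{1/2}-B(\tilde G,d)^{1/2}\big|\leq C(w^{1/6}+w)
$$
with a universal constant $C$.
\end{lemma}

\begin{proof}
Given $(\Theta,\tilde\Theta)$, couple $Y$ and $\tilde Y$ maximally, so that $\P(Y\neq\tilde Y)\leq w$. Since $\int|\phi'|$ and $\int|\phi''|$ are less than one, we have $\int|f-\tilde f|\leq w$ and $\int|f'-\tilde f'|\leq w$. On the set $\{f\leq\tilde f\}$,
$$
|\psi-\tilde\psi|f\leq|f'-\tilde f'|+|\tilde\psi|(\tilde f-f),
$$
and $\int|\tilde\psi|(\tilde f-f)_+\leq\sqrt w$ by the Cauchy--Schwarz inequality. By symmetry, $\int|\psi-\tilde\psi|\min(f,\tilde f)\leq w+2\sqrt w$.

Put $T=(\delta(Y)-\Theta)-(\tilde\delta(\tilde Y)-\tilde\Theta)$. By \eqref{subg}, $\|T\|_4\leq C$. On $\{Y=\tilde Y\}$ we have $T=\psi(Y)-\tilde\psi(Y)-(\Theta-\tilde\Theta)$, and the law of $Y$ restricted to this event has density at most $\min(f,\tilde f)$. Hence $\|T\|_1\leq C\sqrt w$ and $\|T\|_2\leq\|T\|_1^{1/3}\|T\|_4^{2/3}\leq Cw^{1/6}$. By \eqref{bayes}, $B(G,d)^{1/2}$ is the length of the vector $(\|\delta(Y)-\Theta\|_2,\,Q_d(\delta(Y))^{1/2})$. When $G$ is replaced by $\tilde G$, its coordinates change by at most $\|T\|_2$ and $\|T\|_2+w$.
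\end{proof}

\begin{proposition}\label{p_limit}
Assume \eqref{ass} and fix $K$ and $d$. Then $R_L(K,d)\to\rho(K,d)$. If $d\geq K$, this limit is attained by GLOM with any $t\to0$ such that $(s\mu)^2+\log(rL)/L=o(t)$.
\end{proposition}

\begin{proof}
\emph{The Group Lasso step.} This part is a coherence argument in the style of \citet{lounici}. We may assume that $s\mu\leq1/8$. Put $v=\tilde\beta-\beta$, $T=\sum_k\|v_k\|$ and $M=\max_k\|v_k\|$. Let $e$ be the noise in $y^{(1)}$, let $\nu=\max_k\|\Pi X_k^Te\|$, and let $\nu_0\geq\nu$ be the norm of the projection of $e$ on the space of all vectors $X\beta$. The KKT conditions and a comparison of the objective at $\tilde\beta$ and $\beta$ give
$$
M\leq\lambda+\nu+\mu T,\qquad
\lambda T\leq2\lambda sM+e^TXv-\tfrac12\|Xv\|^2\leq2\lambda sM+\min(\nu T,\nu_0^2/2).
$$
If $\nu\leq\lambda/2$, these inequalities yield $T\leq4sM$, $M\leq3\lambda$ and so $T\leq12s\lambda$. In every case they yield $T\leq Cs\lambda(1+\nu_0^2/\lambda^2)$. Gaussian concentration gives $\P(\nu>\lambda/2)\leq re^{-L/2}$. Moreover, $t\nu_0^2$ is chi-square with at most $rL$ degrees of freedom, so $\E(\nu_0/\lambda)^8\leq Cr^4$. By the Cauchy--Schwarz inequality and \eqref{ass}, $\E T^2\leq Cs^2\lambda^2$. Therefore the centred vectors $b_k=-\sum_{l\neq k}X_k^TX_lv_l$ and the number $b=\max_k\|b_k\|\leq\mu T$ satisfy
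$$
\E b^2\leq C(s\mu)^2L/t=o(L).
$$

\emph{Sorting and merging.} Put $\beta_k'=\beta_k+b_k$ and $\varsigma^2=1/(1-2t)$. Up to a multiple of $\mathbf 1$ we have $U_k=\beta_k'+\varsigma Z_k$, while $V_k=\beta_k'+\Pi\xi_k$. Here $Z_k\sim\mN(0,\Id)$ is independent of $y^{(1)}$, and $\xi_k\sim\mN(0,\Id/t)$ is independent of $(y^{(1)},y^{(2)})$. Let $\Xi$ be the largest norm of a projection of some $\xi_k$ on a space of piecewise constant vectors with at most $2d$ given pieces in the $k$-th order. There are at most $rL^{2d}$ such spaces, each of dimension at most $2d$, so
$$
\E\Xi^2\leq C(d\log L+\log r)/t=o(L).
$$
For any competitor $g$ in Step 3, the inequality $\|V_k-g_k\|\leq\|V_k-g\|$ gives
$$
\|g_k-\beta_k'\|^2-\|g-\beta_k'\|^2\leq2\Xi\|g_k-g\|,\quad\mbox{whence}\quad \|g_k-\beta_k'\|\leq\|g-\beta_k'\|+2\Xi .
$$
Condition on $y^{(1)}$ and take $g=\gamma(\beta_k'+\varsigma Z_k)$, where $\gamma$ is nondecreasing and has at most $d$ values. The infimum over $\gamma$ of the conditional mean of $\|g-\beta_k'\|^2$ is $L\varsigma^2B(G_k',d)$, where $G_k'$ is the empirical distribution of the coordinates of $\beta_k'/\varsigma$. The empirical distribution of $\beta_k/\varsigma$ has at most $K$ atoms, so Lemma~\ref{l_stable} applies with $w=b/\sqrt L$. We obtain, uniformly in $k$ and $\beta$,
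$$
\E\|g_k-\beta_k\|^2\leq L(\rho(K,d)+o(1)).
$$

\emph{Selection.} Let $S$ be a set of $s$ indices containing all active factors. For $k\notin S$ the vector $g_k$ is a projection of $b_k+\Pi\xi_k$, so $\|g_k\|\leq b+\Xi$. The same bound holds for each $k\in S$ that is discarded in Step 4, because then some index outside $S$ is kept. Thus
$$
\|\hbeta-\beta\|\leq\Big(\sum_{k\in S}\|g_k-\beta_k\|^2\Big)^{1/2}+\sqrt{2s}\,(b+\Xi).
$$
The intercept contributes $1/(sL)$ to $PE$, so \eqref{rip} completes the upper bound.

\emph{Lower bound.} Fix $G$ with at most $K$ atoms and, without loss of generality, with mean zero. Draw $\theta_1,\ldots,\theta_s\in\R^L$ with i.i.d.\ coordinates from $G$ and put
\begin{equation}\label{prior}
y=\sum_{k\leq s}X_k\theta_k+\varepsilon,\qquad Y_k=\theta_k+X_k^T\varepsilon .
\end{equation}
This is model \eqref{model} with $\beta_k=\Pi\theta_k$ for $k\leq s$. Let $\mathcal F_k$ be generated by $y$, by $(\theta_l)_{l\neq k}$ and by the randomization of the estimator. Then $Y_k$ is $\mathcal F_k$-measurable, and the likelihood of $\theta_k$ is proportional to $\exp(-\|Y_k-\theta_k\|^2/2)$. Hence $\E(\theta_k|\mathcal F_k)=\delta(Y_k)$ and
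$$
\E\|\hbeta_k-\theta_k\|^2=L(1-I)+\E\|\hbeta_k-\delta(Y_k)\|^2 .
$$
As $\hbeta_k$ has at most $d$ values, the last squared norm is at least $L$ times the quantization error of the empirical distribution of $\delta(Y_k)$. This distribution converges in $W_2$ to the law of $\delta(Y)$. So $\E\|\hbeta_k-\theta_k\|^2\geq L(B(G,d)-o(1))$, uniformly over estimators. Since $\E\|\theta_k-\beta_k\|^2=\Var(\Theta)$, inequality \eqref{rip} gives $\liminf R_L(K,d)\geq B(G,d)$.
\end{proof}

It remains to evaluate $\rho(K,d)$. Let $\mathcal V$ be the set of $v\in H_0^1(0,1)$ with $\int v^2=1$, and put
$$
J(v)=\Big(\int_0^1|v|^{2/3}\Big)^3,\qquad D(v)=\int_0^1(v')^2,\qquad
\Psi(\alpha,\kappa)=\sup_{v\in\mathcal V}\{\alpha J(v)-\kappa D(v)\}.
$$
Notice that $\sup J=1$ and $\inf D=\pi^2$. We consider sequences $(K,d)$ with $N:=\min(K,d/K)\to\infty$ and define
\begin{equation}\label{params}
A=\pi K\sqrt{\frac{2}{\log N}},\qquad \alpha=\frac{A^2}{12d^2},\qquad\kappa=\frac{4}{A^2},\qquad\eta=\alpha+\kappa .
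\end{equation}
Then $A\to\infty$ and
\begin{equation}\label{eta}
\frac{c}{N^2\log N}\leq\eta\leq\frac{C\log N}{N^2},\qquad-\pi^2\kappa\leq\Psi(\alpha,\kappa)\leq\alpha .
\end{equation}
The next two subsections prove that
\begin{equation}\label{main}
\rho(K,d)=1+\Psi(\alpha,\kappa)+o(\eta).
\end{equation}
The number $A$ is the greatest length over which $K$ atoms can imitate a smooth prior to the required accuracy. For a prior of shape $v^2$ on that length, shrinkage saves $\kappa D(v)$ and rounding to $d$ values costs $\alpha J(v)$. If $d$ is unlimited, only the first term remains and the problem is one about Fisher information of finite mixtures (compare \citealp{barletta}). We claim no novelty for that end of the curve. Our subject is the competition of the two terms.

\subsection{Sufficient dimension}

The first lemma says that a mixture with small Fisher information has little mass far from its atoms. The test function in its proof is of the kind introduced by \citet{ingham}.

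\begin{lemma}\label{l_cover}
For each $\epsilon>0$ there is $C_\epsilon$ such that for all $G$ and all $\Omega\geq1$
$$
\P\big(\dist(Y,\mathrm{supp}\,G)>(1+\epsilon)\pi/\Omega\big)\leq C_\epsilon\,\Omega^3e^{\Omega^2/2}\sqrt I .
$$
\end{lemma}

\begin{proof}
Choose a real even $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\int(\chi')^2<(1+\epsilon)^2\pi^2\int\chi^2$, for instance by approximating $\cos\pi\omega$. Let $\check\chi$ be its inverse Fourier transform and put
$$
F_1(x)=c\,\big((1+\epsilon)^2\pi^2-x^2\big)\,\check\chi(x)^2 .
$$
By Plancherel's theorem we can choose $c>0$ so that $\int F_1=1$. The transform $\hat F_1(\omega)=\int e^{-i\omega x}F_1(x)dx$ is smooth and supported in $[-1,1]$. Define $H$ by $\hat H(\omega)=\hat F_1(\omega/\Omega)e^{\omega^2/2}$. Then $\int H=1$ and $(\phi*H)(x)=\Omega F_1(\Omega x)$, which is nonpositive for $|x|>(1+\epsilon)\pi/\Omega$. So $f*H=G*\phi*H\leq0$ at all points farther than $(1+\epsilon)\pi/\Omega$ from the atoms. The probability in question is therefore at most
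$$
\int|f-f*H|\leq\int|f'|\cdot\int|xH(x)|\,dx .
$$
Finally, $\int|xH|\leq C\|(1+x^2)H\|_2\leq C(\|\hat H\|_2+\|\hat H''\|_2)\leq C_\epsilon\Omega^3e^{\Omega^2/2}$.
\end{proof}

The second lemma is a version of the Panter--Dite formula \citep{panter} that is uniform in $G$.

\begin{lemma}\label{l_quant}
Let $G$ have at most $K$ atoms, and let $T\geq1$, $M=K(2T+2)$ and $d>3M$. There is a set $E$ with $|E|\leq M$ such that
$$
Q_d(\delta(Y))\leq\frac{\Sigma^3}{12(d-3M)^2}+Ce^{-T^2/32},\qquad
\Sigma=\min\Big\{M^{2/3},\ \int_Ef^{1/3}+3M^{2/3}I^{1/6}\Big\}.
$$
\end{lemma}

\begin{proof}
Cut $\R$ into unit intervals with a uniformly random offset. The probability that $Y$ and $\delta(Y)$ fall into different intervals is at most $\E|\psi(Y)|\leq\sqrt I$. Fix an offset for which this bound holds. Let $E_i$ be the intervals that contain a point within distance $T$ of an atom. There are at most $M$ of them. Put $E=\bigcup E_i$, $p_i=\P(Y\in E_i)$ and $q_i=\P(\delta(Y)\in E_i)$.

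We have $\sum|q_i-p_i|\leq2\sqrt I$, and $p_i\leq f(y)+\int_{E_i}|f'|$ for $y\in E_i$. Subadditivity of the cube root and H\"older's inequality give $\sum q_i^{1/3}\leq\Sigma$.

For $q_i>0$ put $k_i=(d-3M)q_i^{1/3}/\sum_jq_j^{1/3}$. On a randomly shifted grid of mesh $1/k_i$, every point has mean squared rounding error $1/(12k_i^2)$. So for some shift the contribution of $\{\delta(Y)\in E_i\}$ is at most $q_i/(12k_i^2)$, and at most $k_i+2$ grid points are used. These contributions add up to at most $\Sigma^3/(12(d-3M)^2)$. Add the atoms of $G$ to the chosen points, which brings their number to at most $d$. If $\delta(Y)\notin E$, then $|\delta(Y)-\Theta|>T$, so by \eqref{subg} this event contributes at most $Ce^{-T^2/32}$.
\end{proof}

\begin{proposition}\label{p_upper}
As $N\to\infty$, we have $\rho(K,d)\leq1+\Psi(\alpha,\kappa)+o(\eta)$.
\end{proposition}

\begin{proof}
All estimates below are uniform over $G$ with at most $K$ atoms. Apply Lemma~\ref{l_quant} with $T=\log N$. Then $M=o(d)$, $M\leq CA\log^{3/2}N$ and $e^{-T^2/32}=o(\eta)$. The bound $\Sigma\leq M^{2/3}$ gives $Q_d(\delta(Y))\leq CN^{-2}\log^2N$. If $I>N^{-2}\log^3N$, then for large $N$ we get $B(G,d)-1\leq-\pi^2\kappa\leq\Psi(\alpha,\kappa)$ from \eqref{bayes} and \eqref{eta}. So assume that $I\leq N^{-2}\log^3N$.

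Fix $\epsilon\in(0,1/4)$ and apply Lemma~\ref{l_cover} with $\Omega=(1-\epsilon)\sqrt{2\log N}$. For large $N$ we obtain a set $F$, a union of at most $K$ intervals, with
$$
|F|\leq\frac{1+\epsilon}{1-\epsilon}\,A,\qquad\P(Y\notin F)\leq N^{-\epsilon}.
$$
Put $\tau=N^{-\epsilon/2}/A$, $u=(\sqrt f-\sqrt\tau)_+$ and $a=1+3\epsilon$. Then for large $N$
$$
|\{u>0\}|\leq|F|+N^{-\epsilon}/\tau\leq aA,\qquad\int\min(f,\tau)\leq\tau|F|+N^{-\epsilon}\to0 .
$$
The second bound gives $\|u\|_2\to1$. Moreover, $4\int(u')^2\leq I$ and
$$
\Sigma\leq\int u^{2/3}+M\tau^{1/3}+3M^{2/3}I^{1/6}=\int u^{2/3}+o(A^{2/3}).
$$
Since $\int u^{2/3}\leq(aA)^{2/3}$, we conclude that
\begin{equation}\label{ubound}
B(G,d)-1\leq\frac{1}{12d^2}\Big(\int u^{2/3}\Big)^3-4\int(u')^2+o(\eta).
\end{equation}
The set $\{u>0\}$ is a finite union of intervals, because $f$ is analytic and vanishes at infinity. Placing these intervals side by side does not change the integrals, so we may assume that $u\in H_0^1(0,aA)$. Then $v(x)=\sqrt{aA}\,u(aAx)/\|u\|_2$ belongs to $\mathcal V$, and the first two terms on the right of \eqref{ubound} equal
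$$
\|u\|_2^2\big(a^2\alpha J(v)-a^{-2}\kappa D(v)\big)\leq\|u\|_2^2\big(a^{-2}\Psi(\alpha,\kappa)+(a^2-a^{-2})\alpha\big).
$$
By \eqref{eta} this is at most $\Psi(\alpha,\kappa)+C\epsilon\eta+o(\eta)$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Necessary dimension}

\begin{proposition}\label{p_lower}
As $N\to\infty$, we have $\rho(K,d)\geq1+\Psi(\alpha,\kappa)-o(\eta)$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$ and $v\in\mathcal V\cap C_c^\infty(0,1)$, extended by zero. Put $A_\epsilon=(1-\epsilon)A$ and $h=A_\epsilon/K$, so that $h\to0$ and $2\pi^2/h^2=(1-\epsilon)^{-2}\log N$. By \eqref{theta} and \eqref{eta},
\begin{equation}\label{ripple}
\sup|\vartheta_h-1|\to0,\qquad\sup|\vartheta_h'/\vartheta_h|=o(\sqrt\eta).
\end{equation}
Let $G$ give mass $v(i/K)^2/(Kc_K)$ to the point $ih$, for $i=1,\ldots,K$. The normalizing constant $c_K$ is a Riemann sum and tends to $1$.

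For $y=A_\epsilon x$, let $\xi$ take the value $ih-y$ with probability $h\phi(y-ih)/\vartheta_h(y)$, for $i\in\Z$. Every moment of $\xi$ converges to that of $Z$, uniformly in $y$. Put $V=v(x+\xi/A_\epsilon)$ and $q(x)=\E V^2$. Then
$$
f(y)=\frac{\vartheta_h(y)q(x)}{A_\epsilon c_K},\qquad q'(x)=A_\epsilon\,\mathrm{Cov}(V^2,\xi),
$$
where the second formula holds because the laws of $y+\xi$ form an exponential family with natural parameter $y$.

\emph{Fisher information.} Taylor's formula gives $q\to v^2$ and $q'\to2vv'$. For an independent copy $(\tilde\xi,\tilde V)$ we have $q'=\frac12A_\epsilon\E[(V+\tilde V)(V-\tilde V)(\xi-\tilde\xi)]$. By the Cauchy--Schwarz inequality,
$$
\frac{(q')^2}{q}\leq A_\epsilon^2\,\E\big[(V-\tilde V)^2(\xi-\tilde\xi)^2\big]
\leq\|v'\|_\infty^2\,\E\big[(\xi-\tilde\xi)^4;\,V\neq\tilde V\big]\leq\frac{C_v}{1+x^2}.
$$
The last step uses that for $|x|\geq2$ the event $V\neq\tilde V$ forces $\max(|\xi|,|\tilde\xi|)\geq A_\epsilon|x|/2$. The first bound also shows that $(q')^2/q\to0$ wherever $v'(x)=0$. As the simple zeros of $v$ are countable, $(q')^2/q\to4(v')^2$ almost everywhere. Dominated convergence gives $\int(q')^2/q\to4D(v)$. Now $\psi=\vartheta_h'/\vartheta_h+q'/(A_\epsilon q)$, so Minkowski's inequality and \eqref{ripple} yield
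$$
I\leq(1-\epsilon)^{-2}\kappa D(v)+o(\eta).
$$

\emph{Quantization.} Let $T_1,\ldots,T_M$ be disjoint closed intervals in $\{v\neq0\}$ and let $c_l=\min_{T_l}v^2$. Given $Y=y$, the variable $\Theta-y$ has the law of $\xi$ reweighted by $V^2/q(x)$. Therefore $\delta'(y)\to1$ and $A_\epsilon f(y)\to v(x)^2$, uniformly for $x\in\bigcup T_l$. So $\delta$ maps the intervals $A_\epsilon T_l$ onto disjoint intervals of lengths $(1+o(1))A_\epsilon|T_l|$, on which $\delta(Y)$ has density at least $(1-o(1))c_l/A_\epsilon$. If a set has $k$ points in an interval of length $\ell$, then the integral over this interval of the squared distance to the set is at least $\ell^3/(12(k+1)^2)$. H\"older's inequality gives
$$
Q_d(\delta(Y))\geq(1-o(1))\,\frac{A_\epsilon^2}{12(d+M)^2}\Big(\sum_lc_l^{1/3}|T_l|\Big)^3 .
$$
The sum can be made arbitrarily close to $\int|v|^{2/3}$. Hence $Q_d(\delta(Y))\geq(1-\epsilon)^2\alpha J(v)-o(\eta)$.

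\emph{Conclusion.} It is enough to treat subsequences along which $(\alpha,\kappa)/\eta$ converges to some $(\alpha_0,\kappa_0)$. Insert the two bounds into \eqref{bayes}, let $\epsilon\to0$ and use the density of smooth functions in $\mathcal V$. We get $\liminf(\rho(K,d)-1)/\eta\geq\Psi(\alpha_0,\kappa_0)$. Finally, $\limsup\Psi(\alpha,\kappa)/\eta\leq\Psi(\alpha_0,\kappa_0)$. For $\kappa_0=0$ this follows from $\Psi(\alpha,\kappa)\leq\alpha$. For $\kappa_0>0$ it follows because $\Psi$ is homogeneous and $\Psi(\cdot,1)$ is $1$-Lipschitz.
\end{proof}

Thus \eqref{main} is proved. The least favourable effects lie on a lattice whose mesh is below one standard error. They do not meet the separation condition of \citet{glamer}, so there is no conflict with selection consistency.

\subsection{The break-even dimension}

The sign of $\Psi$ is decided by a classical one-dimensional Sobolev inequality. We include the short proof.

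\begin{lemma}\label{l_sob}
We have $\max_{v\in\mathcal V}J(v)/D(v)=3/(4\pi^2)$.
\end{lemma}

\begin{proof}
Define $w$ on $[0,1]$ by $w=\sin^3\varphi$ at $x=(\varphi-\sin\varphi\cos\varphi)/\pi$, for $\varphi\in[0,\pi]$. Since $dx=(2/\pi)\sin^2\varphi\,d\varphi$, we find
$$
w'=\frac{3\pi}{2}\cos\varphi,\qquad-w''=\frac{3\pi^2}{4}w^{-1/3},\qquad\int w^{2/3}=\frac34,\qquad\int(w')^2=\frac{9\pi^2}{16}.
$$
H\"older's inequality, integration by parts and the Cauchy--Schwarz inequality give
$$
J(v)\leq\Big(\int w^{2/3}\Big)\Big(\int|v|w^{-1/3}\Big)^2=\frac34\Big(\frac{4}{3\pi^2}\int|v|'w'\Big)^2\leq\frac{3}{4\pi^2}D(v),
$$
with equality for $v=w/\|w\|_2$.
\end{proof}

\begin{proposition}\label{p_even}
Let $K\to\infty$.

(i) If $d/K\to\infty$ and $d=o(K^2/\log K)$, then
$$
\rho(K,d)=1+(1+o(1))\,\frac{\pi^2K^2}{6d^2\log(d/K)} .
$$

(ii) If $d\sim xK^2/\log K$ for a fixed $x>0$, then
$$
\rho(K,d)=1+\Big\{\Psi\Big(\frac{\pi^2}{6x^2},\frac{2}{\pi^2}\Big)+o(1)\Big\}\frac{\log K}{K^2},
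$$
and this value of $\Psi$ is positive for $x<\pi/4$ and negative for $x>\pi/4$.

(iii) The number $d^*(K)=\min\{d:\rho(K,d)\leq1\}$ satisfies $d^*(K)\sim\pi K^2/(4\log K)$.
\end{proposition}

\begin{proof}
In (i) we have $N=d/K$ and $\kappa=o(\alpha)$, so $\Psi(\alpha,\kappa)\sim\alpha$ in \eqref{main}. In (ii) we have $\log N\sim\log K$, and the expansion follows from \eqref{params} and \eqref{main}. By Lemma~\ref{l_sob},
$$
\frac{\pi^2}{6x^2}J(v)-\frac{2}{\pi^2}D(v)\leq\Big(\frac{1}{8x^2}-\frac{2}{\pi^2}\Big)D(v),
$$
with equality for some $v$. Since $D(v)\geq\pi^2$, the supremum has the sign of $\pi/4-x$. Part (iii) follows from (ii) and monotonicity in $d$.
\end{proof}

\section{Two common practices}\label{s_practice}

\subsection{Reporting the true number of clusters}

Expansion \eqref{main} does not cover $d=K$. For very small $K$ merging helps: rounding to the nearest atom gives $\rho(2,2)\leq\sup_{x>0}x^2\bar\Phi(x/2)\leq4\phi(1)<1$. For large $K$ it does not.

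\begin{proposition}\label{p_true}
We have $\rho(K,K)<1.41$ for all $K$, and $\liminf_{K\to\infty}\rho(K,K)>1.33$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Round $Y$ to the nearest atom. Condition on $\Theta$, translate it to $0$, and let $0=a_0<a_1<\cdots$ be the nonnegative atoms. With $g(x)=2x\bar\Phi(x)$, errors to the right contribute
$$
\sum_i(a_i^2-a_{i-1}^2)\,\bar\Phi\Big(\frac{a_{i-1}+a_i}{2}\Big)=\sum_i(a_i-a_{i-1})\,g\Big(\frac{a_{i-1}+a_i}{2}\Big).
$$
This is a midpoint sum. Its $i$-th term exceeds $\int_{a_{i-1}}^{a_i}g$ by
$$
-\frac12\int_{a_{i-1}}^{a_i}g''(x)\min(x-a_{i-1},a_i-x)^2dx .
$$
Here the minimum is at most $x$, $g''(x)=2(x^2-2)\phi(x)$ and $\int_0^\infty g=1/2$. Adding the errors to the left, we obtain
$$
\rho(K,K)\leq1+2\int_0^{\sqrt2}x^2(2-x^2)\phi(x)\,dx=1+\frac{6}{e\sqrt\pi}-\mathrm{erf}(1)<1.403 .
$$

\emph{Lower bound.} Fix $h^2=4\pi^2/7$ and let $G$ be uniform on $\{h,2h,\ldots,Kh\}$. The function $\delta_\infty(y)=y+\vartheta_h'(y)/\vartheta_h(y)$ is the posterior mean for counting measure on $h\Z$. It has a positive derivative and satisfies $\delta_\infty(y+h)=\delta_\infty(y)+h$. Uniformly on $T_K=[h\sqrt K,h(K-\sqrt K)]$ we have $\delta-\delta_\infty\to0$ and $Khf/\vartheta_h\to1$. Also $\P(Y\notin T_K)\to0$, so $\|\delta(Y)-\delta_\infty(Y)\|_2\to0$ by \eqref{subg}. Therefore
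\begin{equation}\label{lattice}
B(G,K)=\E\delta_\infty(Z)^2+Q_K(\delta_\infty(Y))+o(1).
\end{equation}

Next we show that a periodic quantizer is asymptotically optimal, by a twist argument familiar from Aubry--Mather theory \citep{aubry}. Let $\nu$ be the image of the measure $h^{-1}\vartheta_h(y)dy$ under $\delta_\infty$. It has a continuous $h$-periodic density. For $a\leq b$ put
$$
H(a,b)=\int_a^b\min(x-a,b-x)^2\,\nu(dx),\qquad H_*=\min_aH(a,a+h).
$$
The derivative $\partial_2H(a,b)=2\int_{(a+b)/2}^b(b-x)\,\nu(dx)$ is nonincreasing in $a$. Let $\omega(x)=\partial_2H(x-h,x)$, an $h$-periodic function. Then $\partial_2H(a,x)\geq\omega(x)$ for $x\geq a+h$, and $\partial_2H(a,x)\leq\omega(x)$ for $a\leq x\leq a+h$. Integrating from $a+h$ to $b$, in either direction, gives
\begin{equation}\label{twist}
H(a,b)\geq H(a,a+h)+\int_{a+h}^b\omega\geq H_*+\int_a^b\omega-\int_0^h\omega .
\end{equation}
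The set $\delta_\infty(T_K)$ contains an interval $[c_0,c_{K+1}]$ made of $K-O(\sqrt K)$ periods, on which the law of $\delta_\infty(Y)$ is at least $(1-o(1))\nu/K$. Given any $K$ points, project them on this interval and call them $c_1\leq\cdots\leq c_K$. Their quantization error is at least $(1-o(1))K^{-1}\sum_{i=0}^KH(c_i,c_{i+1})$. By \eqref{twist} the sum is at least $(K+1)H_*-O(\sqrt K)$. Hence $Q_K(\delta_\infty(Y))\geq H_*-o(1)$.

Let $a$ attain $H_*$, and let $\gamma(y)$ be the point of $a+h\Z$ nearest to $\delta_\infty(y)$. The Pythagorean theorem at each $y$ gives
$$
\E\gamma(Z)^2=\int_0^h\sum_{i\in\Z}(\gamma(y)-ih)^2\phi(y-ih)\,dy=\E\delta_\infty(Z)^2+H_* .
$$
So \eqref{lattice} implies $\liminf\rho(K,K)\geq\Var\,\gamma(Z)$. The function $\gamma$ has one jump of size $h$ per period. Thus $\gamma(y)=\mathrm{const}+y+e(y+y_0)$ for some $y_0$, where $e(x)$ is the nearest multiple of $h$ minus $x$. We use the Fourier series
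$$
e(x)=\frac h\pi\sum_{k\geq1}\frac{(-1)^k}{k}\sin\frac{2\pi kx}{h},\qquad
e(x)^2=\frac{h^2}{12}+\frac{h^2}{\pi^2}\sum_{k\geq1}\frac{(-1)^k}{k^2}\cos\frac{2\pi kx}{h}.
$$
Put $S=\sum_{k\geq1}e^{-7k^2/2}<0.0302$. For $e=e(Z+y_0)$ we get $|\E Ze|\leq2S$, $|\E e|\leq hS/\pi$ and $\E e^2\geq h^2/12-h^2S/\pi^2$. Consequently
$$
\Var\,\gamma(Z)\geq1+\frac{\pi^2}{21}-\Big(4+\frac47\Big)S-\frac47S^2>1.331 .\qedhere
$$
\end{proof}

\subsection{Refitting on the same data}

Call an estimator \emph{refitted} if it selects at most $s$ factors and a partition of each into at most $d$ clusters, in any data-dependent way, and then returns the least squares fit of $y$ in the selected model. GLAMER, DMR and PDMR are of this form whenever their tuning respects the bounds $s$ and $d$. So is the estimator of \citet{behdin}, whose penalty depends only on the selected model.

\begin{proposition}\label{p_refit}
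Assume \eqref{ass}. There is a universal $K_0$ such that for all $K\geq K_0$, all $d$ and every sequence of refitted estimators
$$
\liminf_{L\to\infty}\ \sup_{\beta_0,\ \beta\in\mB(s,K)}PE\geq1+\frac{1}{64d^2}-e^{-K^2/40}.
$$
In particular, the left-hand side exceeds $1$ unless $d\geq e^{K^2/80}/8$.
\end{proposition}

\begin{proof}
Put $M=\lfloor(K-1)/2\rfloor$. Let $G$ give mass proportional to $e^{-i^2/6}$ to the integers $|i|\leq M$, and use the random model \eqref{prior}.

\emph{Reduction to one factor.} Let $P_k$ be the projection on vectors that are constant on the selected clusters of factor $k$, or on constants if this factor is not selected. For $k\leq s$ the normal equations $P_k\Pi X_k^T(y-X\hbeta)=0$ read
$$
\hbeta_k=\Pi P_kY_k-P_k\sum_{l\neq k}X_k^TX_l(\hbeta_l-\beta_l).
$$
The last term has norm at most $\mu\sqrt{2s}\,\|\hbeta-\beta\|$. Hence
$$
(1+2s\mu)^2\,\E\|\hbeta-\beta\|^2\geq\sum_{k\leq s}\E\|\Pi(P_kY_k-\theta_k)\|^2=\sum_{k\leq s}\big(\E\|P_kY_k-\theta_k\|^2-1\big).
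$$
By \eqref{rip} it suffices to bound each term of this sum. Fix $k$ and put $R=Y_k-P_kY_k$. This vector is $\mathcal F_k$-measurable, $\E(\theta_k|\mathcal F_k)=\delta(Y_k)$ and $R^TY_k=\|R\|^2$. Expanding the square in $P_kY_k-\theta_k=(Y_k-\theta_k)-R$ gives
\begin{equation}\label{refit}
\E\|P_kY_k-\theta_k\|^2=L+\E\,R^T\big(2\delta(Y_k)-Y_k\big).
\end{equation}

\emph{The slope of $\delta$.} The posterior mass of $i$ is proportional to $\exp\{-\frac23(i-3y/4)^2\}$ for $|i|\leq M$. Without the restriction on $i$, its variance would be $\frac34+\frac34(\log\vartheta_h)''(3hy/4)$ with $h^2=4/3$. This exceeds $0.74$ by \eqref{theta}. For $|y|\leq M$ the restriction removes only points at distance at least $M/4$ from $3y/4$. So for large $K$ we have $\delta'(y)\geq5/8$ on $[-M,M]$. With $\chi(y)=\mathrm{sign}(y)(|y|-M)_+$, the function $2\delta(y)-\frac54y+\frac54\chi(y)$ is therefore nondecreasing on $\R$.

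For any nondecreasing $g$ we have $R^Tg(Y_k)\geq0$, by Chebyshev's sum inequality within each cluster. It follows that
$$
R^T\big(2\delta(Y_k)-Y_k\big)\geq\tfrac14\|R\|^2-\tfrac54\|R\|\,\|\chi(Y_k)\|\geq\tfrac18\|R\|^2-\tfrac{25}{8}\|\chi(Y_k)\|^2 .
$$

\emph{The two terms.} The vector $P_kY_k$ has at most $d$ values, so $\E\|R\|^2\geq L(Q_d(Y)-o(1))$, as in the proof of Proposition~\ref{p_limit}. Since $f<0.4$, the variable $Y$ is farther than $1/(2d)$ from any given $d$ points with probability at least $0.6$. So $Q_d(Y)\geq1/(8d^2)$. Next, $Y^2\leq\frac43\Theta^2+4Z^2$ shows that $\E e^{Y^2/9}\leq C$, uniformly in $M$. As $\chi(y)^2\leq9e^{(y^2-M^2)/9}$, we get $\frac{25}{8}\E\chi(Y)^2\leq Ce^{-M^2/9}\leq e^{-K^2/40}$ for large $K$. Substitution into \eqref{refit} finishes the proof.
\end{proof}

Identity \eqref{refit} explains the gap between $K^2/\log K$ and $e^{cK^2}$. Averaging within a cluster removes the local variation of the data entirely. This is worse than keeping it wherever the Bayes rule has slope above $1/2$, and a prior with $K$ atoms can have such a slope outside an event of probability $e^{-cK^2}$. A refit gives each cluster the mean of the observations that formed it. GLOM estimates the mean of its true effects instead.

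\section{Conclusion}

When factors have many levels and more than a few distinct effects, exact ties do not make merging free. With $K$ reported clusters the best worst-case prediction error is more than a third above that of unmerged least squares. This loss disappears at about $\frac\pi4K^2/\log K$ clusters, a number that does not grow with the number of levels. Reaching it requires a change in the last step of GLAMER and its relatives, and sorting and merging on independent copies of the data is enough.

Our results are worst-case statements for the Gaussian linear model with a balanced design and a known noise level. The number of levels tends to infinity before $K$ does. The expansion in $K$ may be inaccurate for moderate values, and we report no numerical experiments. We have not determined the limit of $\rho(K,K)$ inside the interval $(1.33,1.41)$, nor an upper bound matching Proposition~\ref{p_refit}. Unbalanced designs and logistic regression also remain open.

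\begin{thebibliography}{99}

\bibitem[Athey and Imbens(2016)]{athey}
Athey, S. and Imbens, G. (2016). Recursive partitioning for heterogeneous causal effects. {\em Proceedings of the National Academy of Sciences}, 113:7353--7360.

\bibitem[Aubry and Le Daeron(1983)]{aubry}
Aubry, S. and Le Daeron, P.~Y. (1983). The discrete Frenkel--Kontorova model and its extensions I. {\em Physica D}, 8:381--422.

\bibitem[Barletta and Dytso(2026)]{barletta}
Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

\bibitem[Behdin et~al.(2026)]{behdin}
Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

\bibitem[Bellman(1961)]{bellman}
Bellman, R. (1961). On the approximation of curves by line segments using dynamic programming. {\em Communications of the ACM}, 4:284.

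\bibitem[Bickel(1981)]{bickel}
Bickel, P.~J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\em Annals of Statistics}, 9:1301--1309.

\bibitem[Bondell and Reich(2009)]{bondell}
Bondell, H.~D. and Reich, B.~J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. {\em Biometrics}, 65:169--177.

\bibitem[Brown(1971)]{brown}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em Annals of Mathematical Statistics}, 42:855--903.

\bibitem[Gertheiss and Tutz(2010)]{gertheiss}
Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. {\em Annals of Applied Statistics}, 4:2150--2180.

\bibitem[Ignatiadis et~al.(2023)]{ignatiadis}
Ignatiadis, N., Saha, S., Sun, D.~L., and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\em Journal of the American Statistical Association}, 118:987--999.

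\bibitem[Ingham(1936)]{ingham}
Ingham, A.~E. (1936). Some trigonometrical inequalities with applications to the theory of series. {\em Mathematische Zeitschrift}, 41:367--379.

\bibitem[Jiang and Zhang(2009)]{jiang}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\em Annals of Statistics}, 37:1647--1684.

\bibitem[Lounici et~al.(2011)]{lounici}
Lounici, K., Pontil, M., van~de Geer, S., and Tsybakov, A.~B. (2011). Oracle inequalities and optimal inference under group sparsity. {\em Annals of Statistics}, 39:2164--2204.

\bibitem[Ma et~al.(2024)]{ma}
Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[Maj-Ka\'nska et~al.(2015)]{maj}
Maj-Ka\'nska, A., Pokarowski, P., and Prochenka, A. (2015). Delete or merge regressors for linear model selection. {\em Electronic Journal of Statistics}, 9:1749--1778.

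\bibitem[Nowakowski et~al.(2021)]{glamer}
Nowakowski, S., Pokarowski, P., and Rejchel, W. (2021). Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114.

\bibitem[Nowakowski et~al.(2022)]{pdmr}
Nowakowski, S., Pokarowski, P., Rejchel, W., and So{\l}tys, A. (2022). Improving Group Lasso for high-dimensional categorical data. arXiv:2210.14021.

\bibitem[Panter and Dite(1951)]{panter}
Panter, P.~F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. {\em Proceedings of the IRE}, 39:44--48.

\bibitem[Rasines and Young(2023)]{rasines}
Rasines, D.~G. and Young, G.~A. (2023). Splitting strategies for post-selection inference. {\em Biometrika}, 110:597--614.

\bibitem[Robbins(1951)]{robbins}
Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In {\em Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}.

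\bibitem[Stokell et~al.(2021)]{stokell}
Stokell, B.~G., Shah, R.~D., and Tibshirani, R.~J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. {\em Journal of the Royal Statistical Society Series B}, 83:579--611.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Wolf and Ziv(1970)]{wolf}
Wolf, J.~K. and Ziv, J. (1970). Transmission of noisy information to a noisy receiver with minimum distortion. {\em IEEE Transactions on Information Theory}, 16:406--411.

\bibitem[Yuan and Lin(2006)]{yuan}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. {\em Journal of the Royal Statistical Society Series B}, 68:49--67.

\end{thebibliography}

\end{document}
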